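# The Cost of Deciding When to Switch Type of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Jain and Stephan, a learner may switch between requesting positive and negative data. We ask how much computational power is needed to decide when to switch. Call an oracle omniscient for a protocol if it suffices to learn every indexed family that can be learned under this protocol at all. We show that $A$ is omniscient for the newtext protocol iff $A'$ has PA degree over $\emptyset'''$, and for the basic protocol iff $A \geq_T \emptyset^{(4)}$. In comparison, the halting problem suffices for text, and no oracle is needed for informant. Without oracles, learnability of indexed families is $\Pi^1_1$-complete under both protocols, so Angluin's theorem has no arithmetical analogue for them. Finally, recursive learners sometimes need infinitely many switches, although unrestricted learners never do under these two protocols.

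## 1 Introduction

When John Snow investigated the cholera outbreak in Soho in 1854, he began with a list of the dead and asked where they had drawn their water. He also inquired about people who had been spared, such as the workers of a nearby brewery which had its own well. An investigator in this position has two tasks. One is to explain the cases collected so far. The other is to decide which kind of case to collect next.

In inductive inference, the second task can be much harder than the first. Gold [8] introduced learning from text, where the learner sees the elements of a language, and learning from informant, where it also sees the non-elements. Jain and Stephan [10] let the learner choose in each round which type of data it wants. They considered three protocols. The restarting protocol is as powerful as an informant, while the basic and newtext protocols lie strictly between text and informant. Their separations are topological and remain true for non-recursive learners. This leaves open what it costs to make a switching learner effective.

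For indexed families, the corresponding question is well understood at both ends of the range. Every indexed family is learnable from informant [8]. Angluin [2] showed that an indexed family is learnable from text iff it has uniformly recursively enumerable finite tell-tale sets. If tell-tales merely exist, the halting problem suffices as an oracle. Baliga, Case and Jain [3] showed that behaviourally correct learners then need no oracle at all.

Beros [4] determined the complexity of text learnability for uniformly recursively enumerable families. It is $\Sigma^0_4$-complete for explanatory learning and $\Sigma^0_5$-complete for behaviourally correct learning. Adleman and Blum [1] showed that the oracles which permit learning all recursive functions are the high ones, and Fortnow et al. [7] studied such omniscient oracles for many criteria. Harizanov and Stephan [9] applied switching to vector spaces and gave a combinatorial obstruction to this kind of learning.

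One might expect that criteria between text and informant behave no worse than the two extremes. We show that they behave much worse.

- An oracle $A$ is omniscient for the newtext protocol iff $A'$ has PA degree over $\emptyset'''$ (Theorem 4.2). In particular, $\emptyset''$ does not suffice.
- An oracle $A$ is omniscient for the basic protocol iff $A\geq_T\emptyset^{(4)}$ (Theorem 4.4).
- For recursive learners, learnability of indexed families under either protocol is $\Pi^1_1$-complete (Corollary 5.2).
- $\mathbf{BasicSwEx}\not\subseteq\mathbf{RestartSw_*Ex}$ (Theorem 6.1). This separates finite from infinite switching under both protocols, a comparison not made in [10].

The lower bounds use only the requests of the learner. They therefore also hold for behaviourally correct learning.

## 2 Preliminaries

**Notation.** We follow Rogers [12] for recursion theory. The letter $s$ ranges over the signs $+$ and $-$. For $L\subseteq\mathbb N$, put $L^+=L$ and $L^-=\mathbb N-L$. We write $\subset$ for proper inclusion, $X\subseteq^*Y$ if $X-Y$ is finite, and $[k,n)$ for $\{x:k\le x<n\}$. The halting problem is denoted by $K$.

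A language is a recursive set. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ for which "$x\in L_i$" is decidable, and a program for this decision is an index of the family.

A set $B$ has *PA degree over* $X$, written $B\gg X$, if any two disjoint $X$-r.e. sets are separated by a $B$-recursive set. It suffices to separate $\{e:\varphi^X_e(e)=0\}$ from $\{e:\varphi^X_e(e)=1\}$, and $B\gg X$ implies $B>_TX$; see [11]. We also use two standard completeness results [12]. The set $\{e:W_e\text{ is coinfinite}\}$ is $\Pi^0_3$-complete, and well-foundedness of recursive trees is $\Pi^1_1$-complete.

**Notation from Learning Theory.** A *text* for $X$ is an infinite sequence over $X\cup\{\#\}$ in which every element of $X$ occurs. It is *fat* if every element occurs infinitely often.

A *learner* $\mathbf M$ maps a finite sequence of answers from $\mathbb N\cup\{\#\}$, called a *history*, to a hypothesis and a sign, its next request. Learners need not be recursive unless this is stated. They may be partial, but must be defined on all histories consistent with a language to be learned. Here $\sigma$ is *consistent with* $L$ if $\sigma^s\subseteq L^s$ for both $s$, where $\sigma^s$ is the set of numbers given in $\sigma$ as answers to requests $s$. We write $\mathcal L[\sigma]$ for the members of $\mathcal L$ consistent with $\sigma$. A *play* is an infinite sequence of answers, and a *switch* is a change of request.

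**Definition 2.1** (Jain and Stephan [10]) A play consistent with $L$ is *valid for* $L$

(a) under the *basic protocol* if, for each $s$, the number of elements of $L^s$ never shown is at most the number, possibly infinite, of requests $-s$;

(b) under the *newtext protocol* if it has infinitely many switches, or its final block of equal requests $s$ is answered by a text for $L^s$;

(c) under the *restarting protocol* if it shows all of $L^s$ whenever $s$ is requested infinitely often.

$\mathbf M$ *learns* $\mathcal L$ under a protocol if, on every play valid for some $L\in\mathcal L$, its hypotheses converge to a characteristic index of $L$. The classes learned by recursive learners form $\mathbf{BasicSwEx}$, $\mathbf{NewSwEx}$ and $\mathbf{RestartSwEx}$. A subscript $*$ additionally requires finitely many switches on all these plays. The suffix $[A]$ permits $A$-recursive learners.

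**Remark 2.2** In [10], the basic protocol uses texts $T_+$ and $T_-$ for $L^+$ and $L^-$, and a request $s$ in round $t$ is answered by $T_s(t)$. This produces exactly the plays in (a), since omitted elements must be placed in the unread positions.

Every newtext play is a basic play, so a learner for the basic protocol also succeeds under the newtext protocol. Under either protocol, a play of a successful learner with infinitely many switches is consistent with at most one member of the class.

**Definition 2.3** An oracle $A$ is *omniscient* for a protocol if every indexed family learned under this protocol by some learner is also learned under it by an $A$-recursive learner.

Since $\mathbf{RestartSwEx}=\mathbf{InfEx}$ [10], every oracle is omniscient for the restarting protocol.

**Definition 2.4** (Based on Angluin [2]) An *$s$-tell-tale* of $L$ in $\mathcal L$ is a finite $D\subseteq L^s$ such that no $G\in\mathcal L$ satisfies $D\subseteq G^s\subset L^s$. A member of $\mathcal L$ without an $s$-tell-tale is *$s$-critical*.

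The following facts hold for arbitrary functions $F$ from finite sequences to hypotheses.

**Proposition 2.5** (Blum and Blum [5], Angluin [2])

(a) *Suppose that, on every text for $Z$, almost all values of $F$ belong to a set $I$. Then there is a sequence $\rho$ over $Z\cup\{\#\}$ such that $F(\rho\rho')\in I$ for all $\rho'$ over $Z\cup\{\#\}$.*

(b) *Suppose that, on every text for any $L\in\mathcal L$, almost all values of $F$ describe $L$. Then every member of $\mathcal L$ has a $+$-tell-tale.*

Our negative results use only that a hypothesis describes at most one language, and that almost all hypotheses on a valid play are correct. Hence they also apply to behaviourally correct learning [6], even with r.e. indices.

## 3 Forcing a Learner to Switch

This section collects the locking-sequence arguments needed later. Computability plays no role in them.

**Proposition 3.1** *Let $\mathbf M$ learn $\mathcal L$ under any of the three protocols. Let $L\in\mathcal L$ be $s$-critical and let $\sigma$ be consistent with $L$. By answering requests $s$ from $L^s\cup\{\#\}$, one can extend $\sigma$ to a history at which $\mathbf M$ requests $-s$.*

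**Proof.** Otherwise $\mathbf M$ requests $s$ at $\sigma\rho$ for every $\rho$ over $L^s\cup\{\#\}$. Consider the $G\in\mathcal L$ with $\sigma^s\subseteq G^s\subseteq L^s$. For each of them, $\sigma$ followed by any text for $G^s$ is valid for $G$. By Proposition 2.5(b), $L^s$ has a tell-tale $D$ among these sets $G^s$. Then $D\cup\sigma^s$ is an $s$-tell-tale of $L$ in $\mathcal L$, a contradiction. ∎

The basic protocol loses data, so we need a version of criticality which tolerates errors.

**Definition 3.2** A language $L\in\mathcal L$ is *$(s,k)$-critical in* $\mathcal L$ if, for every $n$, some $G\in\mathcal L-\{L\}$ agrees with $L$ on $[k,n)$ and satisfies $\mathrm{card}(G^s-L^s)\le k$.

A *$k$-trap* in $\mathcal L$ is a pair $(H_+,H_-)$ such that each $H_s$ is $(s,k)$-critical in $\mathcal L$ and $H_+-H_-\subseteq[0,k)$. A *trap* is a $k$-trap for some $k$.

Being $(s,0)$-critical is the same as being $s$-critical. Both notions in the definition are preserved when $k$ or the class is enlarged. The case $k=0$, $H_+=H_-$ corresponds to the obstruction of Harizanov and Stephan [9].

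**Proposition 3.3** (a) *If $\mathbf M$ learns $\mathcal L$ under the newtext protocol, then $\mathcal L$ has no $0$-trap.*

(b) *If $\mathbf M$ learns $\mathcal L$ under the basic protocol and $\sigma$ answers at least $3k$ requests of each sign, then $\mathcal L[\sigma]$ has no $k$-trap.*

**Proof.** For (a), let $k=0$ and let $\sigma$ be empty. In both cases, a play extending $\sigma$ and consistent with $L$ is valid for $L$ if one of the following holds:

- it has infinitely many switches;
- it ends with a block of requests $s$ whose answers omit at most $3k$ elements of $L^s$.

Suppose that $(H_+,H_-)$ is a $k$-trap in $\mathcal L[\sigma]$. Put $X_s=H_s^s-[0,k)$. Call an extension of $\sigma$ *admissible* if its new answers to requests $s$ lie in $X_s\cup\{\#\}$. Admissible histories are consistent with both $H_+$ and $H_-$.

**Claim.** Let $\mathbf M$ request $s$ at an admissible $\tau$. If $Z\subseteq X_s$ and $\mathrm{card}(X_s-Z)\le k$, then some continuation of $\tau$ over $Z\cup\{\#\}$ causes a switch.

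**Proof of Claim.** Suppose not. Since $\mathrm{card}(H_s^s-Z)\le2k$, the history $\tau$ followed by any text for $Z$ is valid for $H_s$. Proposition 2.5(a) gives a $\rho$ over $Z\cup\{\#\}$ such that $\mathbf M$ conjectures $H_s$ on all continuations of $\tau\rho$ over $Z\cup\{\#\}$.

Let $n$ exceed all numbers in $\tau\rho$. Choose $G\in\mathcal L[\sigma]$ witnessing the $(s,k)$-criticality of $H_s$ for $n$. All numbers given after $\sigma$ lie in $[k,n)$, so $\tau\rho$ is consistent with $G$. Moreover, $\mathrm{card}(G^s-Z)\le3k$. Thus $\tau\rho$ followed by a text for $Z\cap G^s$ is valid for $G$. On this play $\mathbf M$ keeps conjecturing $H_s\ne G$, a contradiction. □

There is an admissible $\tau$ such that $\mathbf M$ conjectures $H_+$ on all its admissible extensions. Otherwise we could alternately force a wrong hypothesis and, by the Claim, a switch. This would give a valid play for $H_+$ on which $\mathbf M$ fails.

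Choose $G\in\mathcal L[\sigma]$ witnessing the $(+,k)$-criticality of $H_+$ for an $n$ exceeding all numbers in $\tau$. Again $\tau$ is consistent with $G$. Put $Z_s=X_s\cap G^s$. Then
$$\mathrm{card}(X_--Z_-)\le\mathrm{card}(G-H_+)\le k,\qquad \mathrm{card}(G-Z_+)\le2k.$$
Continue $\tau$ by answering positive requests with successive entries of a fat text for $Z_+$. Whenever the request is negative, use the Claim with $Z_-$ to force a switch. The resulting play is admissible and valid for $G$, but $\mathbf M$ conjectures $H_+$ throughout the continuation. ∎

For a finite set $P$, put $\mathcal L_{s,P}=\{L\in\mathcal L:P\subseteq L^s\}$. Call $P$ *$s$-safe* if $\mathcal L_{s,P}$ has no trap. Finite supersets of $s$-safe sets are $s$-safe.

**Proposition 3.4** *If $\mathbf M$ learns $\mathcal L$ under the basic protocol, then there is a sign $s$ such that, for every $s$-critical $L\in\mathcal L$, some finite $P\subseteq L^s$ is $s$-safe.*

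**Proof.** If $\mathcal L$ has no trap, then $\emptyset$ is safe. Otherwise Proposition 3.3(b) implies that the requests on $\#^\infty$ converge. By symmetry, let their limit be $+$. Suppose that $L\in\mathcal L$ has no $+$-safe finite subset. We show that it is not $+$-critical.

By Proposition 3.3(b), for each finite $P\subseteq L$ there is a number $b(P)$ such that no history $\sigma$ with $\sigma^+\subseteq P$ and $\sigma^-=\emptyset$ answers at least $b(P)$ requests of each sign. Call $\sigma$ *settled* if $\sigma^+\subseteq L$, $\sigma^-=\emptyset$ and the requests on $\sigma\#^\infty$ converge to $+$. The empty history is settled.

Given a settled $\sigma$ and $x\in L\cup\{\#\}$, put $P=(\sigma^+\cup\{x\})-\{\#\}$. Take the least $t$ such that $\sigma\#^t$ answers at least $b(P)$ positive requests and the next request is positive. By the choice of $b(P)$, the history $\sigma\#^tx$ is settled.

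Iterating this step translates a text for any $G\in\mathcal L$ with $G\subseteq L$, entry by entry, into a play. The play is consistent with $G$, shows all of $G$ and has infinitely many positive requests. So it is valid for $G$. Hence $\{G\in\mathcal L:G\subseteq L\}$ is learnable from text, and $L$ has a $+$-tell-tale by Proposition 2.5(b). ∎

## 4 Oracles for Switching

We first describe families in which positive and negative criticality can be controlled independently. They are used again in Section 5.

Let $\sqsubseteq$ be the ancestor relation of a recursive tree on $\mathbb N$ with root $0$, where $v\sqsubseteq w$ implies $v\le w$. Put $\Gamma=\mathbb N\times\mathbb N$ and call $\{w\}\times\mathbb N$ *column $w$*. Using new symbols, let $\Omega=\Gamma\cup\{p,q,z_0,z_1,\ldots\}$, and define
$$\begin{aligned}
U&=\Gamma\cup\{p\}, & Q_w&=\{(v,m):v\sqsubseteq w,\ m\in\mathbb N\}-\{(w,0)\},\\
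U'&=\Gamma\cup\{p,q\}, & Q_{w,m}&=Q_w-\{(w,m)\}\qquad(m\ge1).
\end{aligned}$$
A *version* of $Q_{w,m}$ is either this set itself or a *tagged* set $Q_{w,m}\cup\{z_u\}$. A *stock* is a class $\mathcal V$ consisting of $U$, $U'$, some of the $Q_w$, and at most one version of each $Q_{w,m}$. To its members we assign the following sets.

| $V$ | $E^+(V)$ | $E^-(V)$ |
|---|---|---|
| $U$ | $\{p\}$ | $\{q\}$ |
| $U'$ | $\{q\}$ | $\emptyset$ |
| $Q_w$ | $\{(w,1)\}\cup\{(w,m):\text{the untagged }Q_{w,m}\text{ is in }\mathcal V\}$ | $\{(w,0)\}$ |
| a version of $Q_{w,m}$ | $\{(w,m+1)\}$ | $\{(w,m)\}$ |

Partition $\mathbb N$ effectively into infinite recursive *cells*, named $c_e$ and $(e,s,\omega)$ for $e\in\mathbb N$ and $\omega\in\Omega$. For $V_+,V_-\subseteq\Omega$, let $[V_+,V_-]_e$ be the union of $c_e$, the cells $(e,+,\omega)$ with $\omega\in V_+$, and the cells $(e,-,\omega)$ with $\omega\notin V_-$. Thus the cell $(e,s,\omega)$ lies in $[V_+,V_-]_e^s$ iff $\omega\in V_s$.

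The *product family* of stocks $\mathcal V_{e,s}$ consists of all $L=[V_+,V_-]_e$ with $V_s\in\mathcal V_{e,s}$. Those with a fixed $e$ form *component $e$*. Let $E_s(L)$ consist of the cells $(e,s,\omega)$ with $\omega\in E^+(V_s)$ and the cells $(e,-s,\omega)$ with $\omega\in E^-(V_{-s})$.

For $V\subseteq\Gamma$, put $C_{e,+}(V)=[V,U']_e$ and $C_{e,-}(V)=[U',V]_e$. A history or play is *$(e,V)$-plain* if all its answers to requests $s$ lie in $C_{e,s}(V)^s\cup\{\#\}$, for both $s$. Enlarging $V$ preserves this property.

**Proposition 4.1** *Let $\mathcal L$ be a product family and $L=[V_+,V_-]_e\in\mathcal L$.*

(a) *The cells in $E_s(L)$ lie in $L^s$. If $G\in\mathcal L$ and $G^s\subset L^s$, then one of them is disjoint from $G^s$.*

(b) *$L$ is $s$-critical iff $E_s(L)$ is infinite. This holds iff $V_s=Q_w$ for some $w$ such that $\mathcal V_{e,s}$ contains infinitely many untagged $Q_{w,m}$.*

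(c) *An $(e,V)$-plain history is consistent with $C_{e,+}(V)$ and $C_{e,-}(V)$. A newtext learner for $\mathcal L$ makes only finitely many switches on any $(e,\Gamma)$-plain play.*

**Proof.** A member of a stock which meets column $w$ contains the whole column, unless it is $Q_w$ or a version of some $Q_{w,m}$. From this and the table, no two members $V,V'$ of a stock satisfy $E^+(V)\subseteq V'\subset V$ or $V\subset V'\subseteq\Omega-E^-(V)$.

Languages in different components are incomparable. Within a component, $[V'_+,V'_-]_e^s\subseteq L^s$ holds iff $V'_s\subseteq V_s$ and $V'_{-s}\supseteq V_{-s}$. This proves (a).

If $E_s(L)$ is finite, choosing one number from each of its cells gives an $s$-tell-tale. If it is infinite, the table shows that $V_s=Q_w$ with $w$ as in (b). Replacing $V_s$ by untagged sets $Q_{w,m}$ with large $m$ then defeats every finite candidate for a tell-tale. This proves (b).

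An $(e,V)$-plain history is consistent with every $[V'_+,V'_-]_e$ such that $V\subseteq V'_s\subseteq U'$ for both $s$. These include $C_{e,+}(V)$, $C_{e,-}(V)$, and the two distinct members $[U,U]_e$ and $[U',U']_e$ of $\mathcal L$. So (c) follows from Remark 2.2. ∎

**Theorem 4.2** *An oracle $A$ is omniscient for the newtext protocol iff $A'\gg\emptyset'''$. Moreover, a single indexed family belongs to $\mathbf{NewSwEx}[A]$ for exactly these $A$.*

**Proof.** By Proposition 3.3(a), it suffices to prove the following two claims.

**Claim.** If $A'\gg\emptyset'''$, then every indexed family without a $0$-trap is in $\mathbf{NewSw_*Ex}[A]$.

**Proof of Claim.** The statement "$D$ is an $s$-tell-tale of $L_i$" is $\Pi^0_2$. Hence the sets
$$S_s=\{c:\text{some $s$-critical $L_j$ satisfies }L_j^s\subseteq L_c^s\}$$
are $\Sigma^0_4$. They are disjoint because there is no $0$-trap. Thus $A'$ computes, for each $c$, a sign $\mathrm{side}(c)$ with $c\notin S_{\mathrm{side}(c)}$. Also $A'\ge_T\emptyset''$. By the Limit Lemma, both this function and the tell-tale predicate have $A$-recursive approximations.

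Fix an enumeration of all pairs $(i,D)$ with $D$ finite. On a history $\sigma$ of length $t$, the learner acts as follows. Here and below, an unsuccessful bounded search returns a default value.

1. Find the least $c\le t$ such that $\sigma$ is consistent with $L_c$. Request the $t$-th approximation $s$ to $\mathrm{side}(c)$.
2. Among the first $t$ pairs, find the first $(i,D)$ such that $D\subseteq\sigma^s\subseteq L_i^s$ and, according to the $t$-th approximation, $D$ is an $s$-tell-tale of $L_i$. Output a fixed index of $L_i$.

On a valid play for $L$, the number $c$ converges, and $L_c$ is consistent with the whole play. So the requests converge to $s=\mathrm{side}(c)$. All of $L^s$ is then shown, whence $L^s\subseteq L_c^s$. Since $c\notin S_s$, the language $L$ has an $s$-tell-tale.

For each pair, the test in step 2 converges. Its limit is true iff $D$ is an $s$-tell-tale of $L_i$ and $D\subseteq L^s\subseteq L_i^s$. Some pair satisfies this, and every such pair has $L_i=L$. So the learner succeeds. □

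**Claim.** There is an indexed family $\mathcal L$ without a $0$-trap such that $\mathcal L\in\mathbf{NewSwEx}[A]$ implies $A'\gg\emptyset'''$.

**Proof of Claim.** Let $R_+,R_-$ be disjoint $\Sigma^0_4$ sets all of whose separators have PA degree over $\emptyset'''$. Choose a recursive $f$ such that
$$e\in R_s\iff W_{f(e,s,w)}\text{ is coinfinite for some }w.$$
Since $\Pi^0_3$ is closed under bounded quantification, we may assume that coinfiniteness for $w$ implies coinfiniteness for all larger $w$.

Take $\sqsubseteq$ to be $\le$. Let $\mathcal V_{e,s}$ contain $U$, $U'$, every $Q_w$, and one version of every $Q_{w,m}$. This version has tag $z_u$ if $m$ enters $W_{f(e,s,w)}$ at step $u$, and is untagged if $m$ never enters. Membership in these sets is uniformly decidable, so the product family $\mathcal L$ is indexed. By Proposition 4.1(b), component $e$ has an $s$-critical member iff $e\in R_s$. Both members of a $0$-trap would lie in one component, so there is no $0$-trap.

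Let $\mathbf M$ be an $A$-recursive newtext learner for $\mathcal L$. It is defined on all $(e,\Gamma)$-plain histories, and these form an $A$-recursive set, uniformly in $e$. By Proposition 4.1(c), one of them, say $\sigma$, has no $(e,\Gamma)$-plain extension at which the request changes. With oracle $A'$, find such a $\sigma$ and let $s(e)$ be its next request.

Suppose that $e\in R_s$ for $s=s(e)$. For all sufficiently large $w$, the history $\sigma$ is $(e,Q_w)$-plain and $C_{e,s}(Q_w)$ is $s$-critical. Proposition 3.1 then gives a plain extension with a switch, a contradiction. Hence the $A'$-recursive set $\{e:s(e)=-\}$ contains $R_+$ and is disjoint from $R_-$. □ ∎

**Corollary 4.3** *The oracle $\emptyset'''$ is omniscient for the newtext protocol, but $\emptyset''$ is not. Some omniscient oracles do not compute $K$.*

**Proof.** We have $\emptyset^{(4)}\gg\emptyset'''$, while no set has PA degree over itself. Friedberg's jump inversion theorem [12] gives an $A$ with $A'\equiv_T A\oplus K\equiv_T\emptyset^{(4)}$. This $A$ is omniscient. It cannot compute $K$, since $A<_TA'$. ∎

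A newtext learner can repair a premature switch, so it need only find the right side in the limit. Under the basic protocol, a premature switch can destroy indispensable data. The next theorem accordingly concerns $A$ itself instead of its jump.

**Theorem 4.4** *An oracle $A$ is omniscient for the basic protocol iff $A\ge_T\emptyset^{(4)}$. Moreover, a single indexed family belongs to $\mathbf{BasicSwEx}[A]$ for exactly these $A$.*

**Proof.** Again there are two claims.

**Claim.** Every indexed family satisfying the conclusion of Proposition 3.4 is in $\mathbf{BasicSw_*Ex}[\emptyset^{(4)}]$.

**Proof of Claim.** By symmetry, let the sign in that conclusion be $+$. The statement "$L_i$ is $(s,k)$-critical in $\mathcal L_{+,P}$" is $\Pi^0_3$, so safety is $\Pi^0_4$.

Suppose that $P$ is $+$-safe and $\mathcal C=\mathcal L_{+,P}$. Call $s$ *good* for $L_c\in\mathcal C$ if no $H\in\mathcal C$ with $H^s\subseteq^*L_c^s$ is $(s,k)$-critical in $\mathcal C$ for any $k$. Some sign is good. Otherwise the two counterexamples would satisfy $H_+\subseteq^*L_c\subseteq^*H_-$ and form a $k$-trap for large $k$. Goodness is also $\Pi^0_4$. Thus $\emptyset^{(4)}$ decides all tests in the following algorithm.

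*Phase 1.* While $\sigma^+$ is not $+$-safe, request positive data. Form hypotheses as in step 2 of Theorem 4.2, using the true tell-tale predicate. Once $P=\sigma^+$ is $+$-safe, fix $\mathcal C=\mathcal L_{+,P}$ and enter Phase 2.

*Phase 2.* On a history $\sigma$ of length $t$, find the least $c\le t$ such that $L_c\in\mathcal C$ is consistent with $\sigma$. Request a sign $s$ good for $L_c$, preferring $+$. Let $k$ be the total number of requests $-s$ made so far. Among the first $t$ pairs, find the first $(i,D)$ such that $L_i\in\mathcal C$, $D\subseteq\sigma^s\subseteq L_i^s$, and
$$\text{every }G\in\mathcal C\text{ with }D\subseteq G^s\text{ and }\mathrm{card}(G^s-L_i^s)\le k\text{ equals }L_i.\tag{1}$$
Output a fixed index of $L_i$.

*Verification.* Consider a valid play for $L$. If Phase 1 never ends, the play is a text for $L$, and no finite subset of $L$ is $+$-safe. Then $L$ has a $+$-tell-tale, and the hypotheses converge correctly as before.

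Otherwise $L\in\mathcal C$, and $c$, $s$ and $k$ converge. Let $X$ be the set of all numbers given in answer to requests $s$. We have $X\subseteq L_c^s$ and $\mathrm{card}(L^s-X)\le k$. Hence $L^s\subseteq^*L_c^s$, so $L$ is not $(s,k')$-critical in $\mathcal C$ for any $k'$.

The test for each pair converges. A pair passing in the limit has $D\subseteq X\subseteq L_i^s$, so (1), applied to $G=L$, gives $L_i=L$. It remains to show that some pair passes.

If none does, then for every $n$ there is a $G_n\in\mathcal C-\{L\}$ with $X\cap[0,n)\subseteq G_n^s$ and $\mathrm{card}(G_n^s-L^s)\le k$. A subsequence converges pointwise to a set $G$. Then $X\subseteq G^s$ and $\mathrm{card}(G^s-L^s)\le k$, so $G$ differs finitely from $L$. Choose $k'\ge k$ above all these differences. The subsequence shows that $L$ is $(s,k')$-critical in $\mathcal C$, a contradiction. □

**Claim.** Some indexed family $\mathcal L$ satisfies the conclusion of Proposition 3.4, and $\mathcal L\in\mathbf{BasicSwEx}[A]$ implies $A\ge_T\emptyset^{(4)}$.

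**Proof of Claim.** We use the usual modulus for the iterated jump. Let $\mu(e)$ be one more than the greatest running time of a halting computation $\varphi_e^{\emptyset^{(j)}}(e)$ with $j\le3$. Put $\mu(e)=1$ if none halts. Any function $h\ge\mu$ computes $\emptyset',\emptyset'',\emptyset'''$ and $\emptyset^{(4)}$ in succession. The relation $n<\mu(e)$ is $\Sigma^0_4$, so there is a recursive $f$ with
$$n<\mu(e)\iff W_{f(e,n,w)}\text{ is coinfinite for some }w.$$
Call a triple $g=(e,n,w)$ *active* if $W_{f(g)}$ is coinfinite.

*Construction.* Partition $\mathbb N$ effectively into infinite cells $b_{e,n}$, $a_{g,j}$, $d_{g,j}$, $z_{g,j,u}$ and singletons $\{x_{g,j}\}$. The family $\mathcal L$ consists of the following sets, for all $g=(e,n,w)$ and $j$:
$$\begin{aligned}
B_e&=\textstyle\bigcup_m b_{e,m}, & B_{e,n}&=\textstyle\bigcup_{m\le n}b_{e,m},\\
I_g&=B_{e,n}\cup\textstyle\bigcup_i a_{g,i}, & J_{g,j}&=I_g\cup d_{g,j},\\
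F_{g,j}&=(I_g-a_{g,j})\cup\{x_{g,j}\}\cup Z_{g,j}.
\end{aligned}$$
Here $Z_{g,j}=z_{g,j,u}$ if $j$ enters $W_{f(g)}$ at step $u$, and $Z_{g,j}=\emptyset$ if it never enters. This is an indexed family.

*Verification of the condition.* Distinct members of $\mathcal L$ differ infinitely. So a language $L$ can be $(s,k)$-critical in a subclass only if infinitely many $G$ in that subclass satisfy $\mathrm{card}(G^s-L^s)\le k$.

Only finitely many members are almost contained in $B_{e,n}$. If $L$ is $I_g$, $J_{g,j}$ or $F_{g,j}$, then every member $G\subseteq^*L$ is among
$$L,\qquad I_g,\qquad B_{e,m}\ (m\le n),\qquad F_{g,i}\ (i\notin W_{f(g)}).$$
Only finitely many of these are subsets of $L$, since $x_{g,i}$ belongs to no member other than $F_{g,i}$. Thus only the sets $B_e$ can be $+$-critical. They are indeed $+$-critical, because of their subsets $B_{e,n}$.

Let $P$ consist of one number from $b_{e,\mu(e)}$. All triples represented in $\mathcal L_{+,P}$ are inactive, so the list above is finite for each of them. Hence only $B_e$ can be $(+,k)$-critical in $\mathcal L_{+,P}$. No other member almost contains $B_e$. A trap would therefore have to be $(B_e,B_e)$, and for the same reason $B_e$ is not $(-,k)$-critical. So $P$ is $+$-safe.

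*Verification of the lower bound.* Let $\mathbf M$ be an $A$-recursive learner for $\mathcal L$ under the basic protocol. As $j\to\infty$, both $F_{g,j}$ and $J_{g,j}$ converge pointwise to $I_g$. If $g$ is active, infinitely many $F_{g,j}$ have just one element outside $I_g$. Therefore $(I_g,I_g)$ is a $1$-trap in $\mathcal L[\sigma]$ whenever $g$ is active and $\sigma$ is consistent with $I_g$. Proposition 3.3(b) gives:

(∗) If $g$ is active, no history consistent with $I_g$ answers at least three requests of each sign.

On $\#^\infty$, the learner makes at least three positive requests. To see this, suppose otherwise and take a $t$ such that $\#^t$ answers three negative requests. Take any active $g$, which exists as $\mu(0)\ge1$. The set $I_g$ is $-$-critical. Applying Proposition 3.1 three times, and answering each resulting positive request by $\#$, contradicts (∗).

Now fix $e$ and start with a history $\#^t$ which answers three positive requests. Apply Proposition 3.1 three times to $B_e$, answering each resulting negative request by $\#$. This shows that there is a history $\sigma$ with $\sigma^+\subseteq B_e$ and $\sigma^-=\emptyset$ which answers at least three requests of each sign.

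Such a history can be found by an $A$-recursive search. Let $h(e)$ be the least $n$ with $\sigma^+\subseteq B_{e,n}$. Then $\sigma$ is consistent with every $I_{(e,h(e),w)}$. By (∗), none of these triples is active, so $h(e)\ge\mu(e)$. Thus $A\ge_T\emptyset^{(4)}$. □ ∎

## 5 Recognizing the Learnable Families

We now return to recursive learners. The obstructions of Section 3 are arithmetical, and one might hope to characterize recursive learnability by adding an enumerability requirement, as Angluin did for text. The next theorem rules this out.

**Theorem 5.1** *From a recursive tree $\mathcal T$ one can compute an index of an indexed family $\mathcal L_{\mathcal T}$ such that:*

(a) *if $\mathcal T$ has an infinite branch, then $\mathcal L_{\mathcal T}\notin\mathbf{NewSwEx}$;*

(b) *if $\mathcal T$ is well-founded, then $\mathcal L_{\mathcal T}\in\mathbf{BasicSw_*Ex}$;*

(c) *in either case, a $K$-recursive learner learns $\mathcal L_{\mathcal T}$ under the basic protocol with at most one switch.*

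**Proof.** Add infinitely many leaves to the root of $\mathcal T$, and number the nodes effectively with parents before children. This gives a relation $\sqsubseteq$ as in Section 4. The family $\mathcal L_{\mathcal T}$ is a product family whose component $e$ diagonalizes against the $e$-th partial recursive learner $\mathbf M_e$.

**Construction of component $e$.** Initially both stocks are $\{U,U'\}$. Carry out the tasks
$$(0,+),\ (0,-),\ (1,+),\ (1,-),\ \ldots$$
in this order, one step per unit of time. Each task begins only when its predecessor has finished. A task starts from a history and, if it finishes, returns an extension of it.

- Task $(0,+)$ starts from the empty history.
- Task $(w,-)$ starts from the result of $(w,+)$.
- For $w>0$, task $(w,+)$ starts from the result of $(v,-)$, where $v$ is the parent of $w$.

Task $(w,s)$ searches by dovetailing for an extension at which $\mathbf M_e$ requests $-s$, obtained by answering requests $s$ from $C_{e,s}(Q_w)^s\cup\{\#\}$. It returns the first one found. When it begins, it puts $Q_w$ into $\mathcal V_{e,s}$. At its $m$-th step, for $m\ge1$, it puts the untagged $Q_{w,m}$ into $\mathcal V_{e,s}$.

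**End of construction.**

The stocks are enumerated effectively, so $\mathcal L_{\mathcal T}$ is an indexed family, uniformly in $\mathcal T$. By Proposition 4.1(b),
$$[V_+,V_-]_e\text{ is $s$-critical}\iff V_s=Q_w\text{ for a task $(w,s)$ which runs forever.}\tag{2}$$

(a) Suppose that $\mathbf M_e$ learns $\mathcal L_{\mathcal T}$ under the newtext protocol. Since $v\sqsubseteq w$ implies $Q_v\subseteq Q_w$, induction shows that the starting history and the result of task $(w,s)$ are $(e,Q_w)$-plain.

If this task ran forever, $C_{e,s}(Q_w)$ would be $s$-critical and consistent with the starting history. By Proposition 3.1, the search would succeed. Hence all tasks finish.

Along an infinite branch, the results extend one another and their final requests alternate. Their union is an $(e,\Gamma)$-plain play with infinitely many switches. This contradicts Proposition 4.1(c).

(b) We define a recursive learner $\mathbf N$. It requests positive data until a number appears, which reveals the component $e$. For a history $\sigma$, let
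$$Y_s=\{\omega:\sigma^s\text{ meets the cell }(e,s,\omega)\}.$$
Say that side $s$ *points to* $w$ if $Y_s\subseteq Q_w$ and $Y_s$ meets column $w$. Since $Y_s$ only grows, a side which points to $w$ can later point only to nodes $w'\sqsupseteq w$.

Suppose that $\sigma$ has length $t$ and the last request was $s$. Then $\mathbf N$ switches iff the task of component $e$ running at time $t$ is of the form $(w,s)$ and side $s$ points to $w$.

The sets $E_s(L_i)$ are uniformly r.e. With $s$ denoting its next request, $\mathbf N$ conjectures $L_i$ for the least $i\le t$ such that $\sigma^s\subseteq L_i^s$ and $\sigma^s$ meets every cell enumerated into $E_s(L_i)$ within $t$ steps.

*Verification.* Fix a valid play for $L=[V_+,V_-]_e$. Let $(w_1,+),(w_2,+),\ldots$ be the tasks causing the switches from $+$ to $-$. Between two such switches, a task of sign $-$ is running. Each task occupies an interval of time, so $w_j\ne w_{j+1}$. Also $w_j\sqsubseteq w_{j+1}$. Since $\mathcal T$ is well-founded, there are only finitely many switches.

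Let $s$ be the final request. Only finitely many elements of $L^s$ are lost, so every cell in $L^s$ is eventually met. If $L$ were $s$-critical, then by (2) side $s$ would eventually point to a node $w$ whose task $(w,s)$ runs forever. This would cause another switch. Hence $L$ is not $s$-critical, and $E_s(L)$ is finite.

Every $i$ with $L_i=L$ therefore passes the test from some time on. If $L^s\not\subseteq L_i^s$, then a whole cell lies in $L^s-L_i^s$, and $i$ eventually fails forever. If $L^s\subset L_i^s$, then $i$ eventually fails forever by Proposition 4.1(a). So $\mathbf N$ converges to the least $i$ with $L_i=L$.

(c) Modify $\mathbf N$ so that it leaves side $s$ iff this side points to some $w$ such that task $(w,s)$ begins and never finishes. The oracle $K$ decides this. At most one task of a component runs forever, so there is at most one switch. The last two paragraphs of the verification apply unchanged. ∎

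**Corollary 5.2** *For each of $\mathbf{BasicSw_*Ex}$, $\mathbf{BasicSwEx}$, $\mathbf{NewSw_*Ex}$ and $\mathbf{NewSwEx}$, the set of indices of learnable indexed families is $\Pi^1_1$-complete. In particular, it has no arithmetical, or even $\Sigma^1_1$, definition.*

**Proof.** Each criterion lies between $\mathbf{BasicSw_*Ex}$ and $\mathbf{NewSwEx}$, so Theorem 5.1 gives hardness. Being an index of an indexed family is arithmetical. Learnability asserts that there is a program such that an arithmetical condition holds for all members and all plays. This is $\Pi^1_1$, since $\Pi^1_1$ is closed under number quantifiers. ∎

## 6 Switching Infinitely Often

The learners constructed in Section 4 make finitely many switches, and their constructions relativize to any list of characteristic indices. So an unrestricted learner never needs infinitely many switches under the basic or newtext protocol. A recursive learner may need them, and then even the restarting protocol may not help. The class in this section is not required to be indexed.

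**Theorem 6.1** $\mathbf{BasicSwEx}\not\subseteq\mathbf{RestartSw_*Ex}$.

**Proof.** Partition $\mathbb N$ effectively into infinite cells. Component $e$ has one cell $c_e$ and, for each level $n$, infinitely many cells called *tokens* and infinitely many called *alarms*. Let $s_n$ be $+$ for even $n$ and $-$ for odd $n$.

For a set $F$ of tokens and alarms of component $e$, define a union of cells $L_e(F)$ as follows. It contains $c_e$ and no cell of another component. A token or alarm of level $n$ in component $e$ lies in $L_e(F)^{s_n}$ iff it belongs to $F$.

**Construction.** Start with the empty history $\sigma_0$ for $\mathbf M_e$ and with $F_0=\emptyset$. Stage $n$ is as follows.

1. Search for an extension of $\sigma_n$ consistent with $L_e(F_n)$ at which $\mathbf M_e$ requests $s_n$.
2. Answer this request by the least element of $L_e(F_n)^{s_n}$ not yet shown. Call the resulting history $\sigma_{n+1}$.
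3. Obtain $F_{n+1}$ by adding to $F_n$ the first token of level $n$ not met by $\sigma_{n+1}$.

**End of construction.**

Each $\sigma_n$ is consistent with $L_e(F_n)$. If all stages finish, put $F_\infty=\bigcup_nF_n$. From $e$ one can compute a program $h(e)$ which in this case decides $L_e(F_\infty)$.

Let $\mathcal L$ contain $L_e(F_\infty)$ whenever all stages for $e$ finish. In addition, for all $e$ and $n$, let it contain every $L_e(F)$ in which $F$ consists of one token of each level below $n$ and a finite nonempty set of alarms of level $n$.

**Claim.** $\mathcal L\in\mathbf{BasicSwEx}$.

**Proof of Claim.** The first positive example reveals $e$. In phase $n$, starting with $n=0$, the learner requests $s_n$ until it meets a token of level $n$ in component $e$. Then it enters phase $n+1$. Let $F$ collect the tokens and alarms of component $e$, of any level $m$, which have been met by answers to requests $s_m$. If $F$ contains an alarm, the learner outputs a canonical index of $L_e(F)$. Otherwise it outputs $h(e)$.

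For the target $L_e(F_\infty)$, no alarm is collected and $h(e)$ is correct. Suppose that the target has alarms of level $n$. A phase lasting forever meets every cell on its side. So each phase below $n$ ends, while phase $n$ lasts forever. The learner thus collects exactly the finitely many tokens and alarms defining the target. □

Suppose now that $\mathbf M_e$ witnesses $\mathcal L\in\mathbf{RestartSw_*Ex}$. At stage $n$, choose an alarm $y$ of level $n$ not met by $\sigma_n$. The language $L=L_e(F_n\cup\{y\})$ is consistent with $\sigma_n$. It is $(-s_n)$-critical, since any further alarm of level $n$ may be added. As $L^{-s_n}\subseteq L_e(F_n)^{-s_n}$, Proposition 3.1 shows that the search in step 1 succeeds.

Thus all stages finish. The union of the $\sigma_n$ is consistent with $L_e(F_\infty)$ and has infinitely many switches. Each number changes sides at most once during the construction, so step 2 eventually shows it. The play is therefore valid under the restarting protocol, a contradiction. ∎

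**Corollary 6.2** *The inclusions $\mathbf{BasicSw_*Ex}\subset\mathbf{BasicSwEx}$ and $\mathbf{NewSw_*Ex}\subset\mathbf{NewSwEx}$ are proper. Both $\mathbf{BasicSwEx}$ and $\mathbf{NewSwEx}$ are incomparable with $\mathbf{RestartSw_*Ex}$.*

**Proof.** Jain and Stephan [10, Proposition 3.1 and Theorem 3.6] proved $\mathbf{BasicSw_*Ex}\subseteq\mathbf{NewSw_*Ex}\subseteq\mathbf{RestartSw_*Ex}$, $\mathbf{BasicSwEx}\subseteq\mathbf{NewSwEx}$ and $\mathbf{RestartSw_*Ex}\not\subseteq\mathbf{NewSwEx}$. Combine these with Theorem 6.1. ∎

## 7 Conclusion

The basic and newtext protocols lie between text and informant in learning power, but demand more computational power than either. For indexed families, the newtext protocol requires exactly an oracle whose jump has PA degree over $\emptyset'''$. The basic protocol requires exactly an oracle computing $\emptyset^{(4)}$. In each case a single family attains the bound.

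Without an oracle, learnability is $\Pi^1_1$-complete, and hardness already holds for families which a $K$-recursive learner handles with one switch. Recursive learners can also benefit from infinitely many switches, an effect which has no topological counterpart under these protocols.
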